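# Interpolative Inversion of Separated Representations

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $\mathbb B$ be a sum of $r$ Kronecker products of $d$ matrices of size at most $M$, with singular values in $[1,\kappa]$. Suppose that $\mathbb B^{-1}$ lies within $\epsilon$, in the operator norm, of an unknown sum of $k$ Kronecker products. We describe a deterministic algorithm that, given $\mathbb B$, $\kappa$, $k$ and $\epsilon$, constructs an approximate inverse as a tensor train with ranks at most $k$. In exact arithmetic its cost is polynomial in $d,M,r,k,\kappa$ and the number of digits involved.

The error in the operator norm exceeds $\epsilon$ by a factor at most quasi-polynomial in these parameters. Once $\epsilon$ is below a quasi-polynomially small threshold, the factor is $(2rk)^{O(\log d)}$, whereas estimates based on the Frobenius norm lose a factor $M^{d/2}$. No initial guess is needed, and nothing is assumed about the ranks of intermediate iterates. The algorithm interpolates the inverse from its action on vectors that it finds by semidefinite programming.

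## 1. Introduction

An operator discretized with $M$ points in each of $d$ directions has $M^{2d}$ entries. The numerical operator calculus of Beylkin and Mohlenkamp [5] avoids this growth by using separated representations,

$$\mathbb B=\sum_{l=1}^r\sigma_l\,B_1^{(l)}\otimes\cdots\otimes B_d^{(l)},\qquad \|B_j^{(l)}\|=1,\quad\sigma_l>0. \tag{1.1}$$

A basic task of this calculus is to compute the Green's function $\mathbb B^{-1}$ when it, too, has a short representation.

Biagioni, Beylkin and Beylkin [6] developed the tensor interpolative decomposition for this purpose. Their self-guiding iteration generates new terms by the Schulz map $\mathbb X\mapsto2\mathbb X-\mathbb X\mathbb B\mathbb X$ and keeps a skeleton of them. Two obstacles stand between such a method and a theorem.

First, compressibility of the inverse gives no bound on the ranks of the early iterates. Second, the iteration corrects errors that are small in the operator norm, while the available truncations control the Frobenius norm or the weaker $s$-norm. The difference matters already in moderate dimensions. In the ten-dimensional example of [6], the coefficient differs from $1$ by $0.9$ in the maximum norm, but by less than $6\cdot10^{-9}$ in $L^2$.

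In this paper we remove both obstacles. We show that the existence of an accurate separated representation of $\mathbb B^{-1}$ suffices to compute an approximate inverse, accurate in the operator norm, at a cost polynomial in the dimension and the condition number.

### 1.1. Definitions and notation

We write $\|\cdot\|$ for the Euclidean and operator norms, and $|w|$ for the Euclidean norm of a tuple of numbers or vectors. All spaces are complex and finite dimensional. The factor in direction $j$ maps a space $H_j$ to a space $H_j'$, so it may be rectangular. The *separation rank* of an operator is the least number of Kronecker products that sum to it.

A *train* is a representation

$$\mathbb A=\sum_{i_1,\dots,i_{d-1}}C_1(1,i_1)\otimes C_2(i_1,i_2)\otimes\cdots\otimes C_d(i_{d-1},1),\qquad 1\le i_j\le n_j .$$

The numbers $n_j$ are its *ranks*, with $n_0=n_d=1$. A sum of $r$ Kronecker products is a train with ranks at most $r$. We regard the *core* $C_j$ as a block matrix from $\mathbb C^{n_j}\otimes H_j$ to $\mathbb C^{n_{j-1}}\otimes H_j'$. The Haagerup norm, or *$h$-norm*, is

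$$\|\mathbb A\|_h=\inf\prod_j\|C_j\|,$$

where the infimum is over all trains representing $\mathbb A$.

We assume $d\ge2$ and put $q=\lceil\log_2d\rceil$. After adding one-dimensional directions, we may take $d=2^q$. A *block* of height $t$ is a dyadic interval $v$ of $2^t$ directions, and $H_v=\bigotimes_{j\in v}H_j$.

The *tree ranks* of a vector are the ranks of its unfoldings $v\,|\,v^c$ over all blocks $v$. Vectors are stored in the hierarchical format [11]. In this format, sums, partial inner products, application of trains and truncated SVDs of these unfoldings cost polynomially in $d$, $M$ and the ranks.

We count operations in exact arithmetic and charge $O(n^3)$ for the SVD of an $n\times n$ matrix. A procedure that receives a train and a tolerance $\eta$ has *polynomial cost* if its cost is polynomial in the number of entries of the cores and in $\log\big(2+\eta^{-1}\big)+\sum_j\log(2+\|C_j\|)$.

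### 1.2. Interpolative inversion

**Theorem 1.1.** *Let $\mathbb B$ be given by (1.1), with square factors of size at most $M$ and with singular values in $[1,\kappa]$. Let $0<\epsilon<1$, and suppose that some operator $\mathbb Y$ of separation rank at most $k$ satisfies*

$$\|\mathbb B^{-1}-\mathbb Y\|\le\epsilon .$$

*Put $N=d\,M\,r\,k\,\kappa\,\log_2\big(2\sum_l\sigma_l/\epsilon\big)$. There are an absolute constant $C$ and a deterministic algorithm that, given (1.1), $\kappa$, $k$ and $\epsilon$, computes in $N^{O(1)}$ operations a train $\mathbb X$ with ranks at most $k$ such that*

$$\|\mathbb B^{-1}-\mathbb X\|\le N^{Cq^2}\epsilon. \tag{1.2}$$

*If $\epsilon\le N^{-Cq^2}$, then moreover*

$$\|\mathbb B^{-1}-\mathbb X\|\le7\,(2rk^2)^{11q}\,\epsilon. \tag{1.3}$$

The operator $\mathbb B$ need not be symmetric, and its terms need not commute. The terms of $\mathbb Y$ may cancel to any degree.

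The idea is as follows. A truncated iteration can apply $\mathbb B^{-1}$ to any vector of low tree rank, and we interpolate $\mathbb B^{-1}$ from such products. The difficulty is to find the vectors on which the current interpolant is wrong. They may form a single line in a space of dimension $M^d$, so random vectors miss them.

We find these vectors from the residual, by semidefinite programming. This search has a guarantee only when the residual is close to having low separation rank, which an arbitrary interpolant does not ensure. We therefore build interpolants recursively, from pieces already known to be close to slices of $\mathbb Y$. All slices on a given block lie in one space of dimension at most $k$. Hence each block needs only polynomially many pieces during the entire computation.

### 1.3. Contributions and relationship to prior work

Our contribution is Theorem 1.1. We know of no earlier polynomial-cost inversion algorithm under its hypotheses whose error factor in the operator norm is subexponential in $d$.

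For Kronecker sums, the inverse can be written down using exponential sums [7, 10]. For general operators, Hackbusch, Khoromskij and Tyrtyshnikov [15] prove local convergence of truncated iterations, given a good initial guess and a suitable truncation. Alternating methods [19] work in the Frobenius norm. Bachmayr and Schneider [3] obtain global convergence with quasi-optimal ranks in a Hilbert space norm. Applied to $\mathbb B\mathbb X=\mathbb I$, guarantees of that kind bound the error by a multiple of $\epsilon\|\mathbb I\|_F=\epsilon M^{d/2}$.

Kronecker approximation in the operator norm is studied for two factors in [9], using alternating semidefinite programs. Meyer, Swartworth and Woodruff [18] show, under a conditioning assumption on the queries, that estimating an operator norm from products with rank-one vectors needs exponentially many queries. Our search uses the terms of $\mathbb B$ explicitly.

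Several ingredients are adapted from earlier work:

- The dual description of the $h$-norm is due to Christensen and Sinclair [8] and Paulsen and Smith [21]. Related semidefinite programs appear in [12, 14].
- Lemma 2.2 is the barycentric spanner construction of [2].
- Lemma 2.3 uses hard thresholding with excess rank, as in [17].
- Lemma 2.4 follows Savostyanov's dyadic analysis of cross interpolation [22].
- Growing a skeleton from counterexamples is modeled on automata learning [1, 4].

Section 2 collects the preliminary tools. In Section 3 we compare the $h$-norm with the operator norm and construct the search procedure. We prove Theorem 1.1 in Section 4 and give examples and limitations in Section 5.

## 2. Preliminaries

### 2.1. Computing the $h$-norm

We use three elementary properties. In each case, the new cores are products of old cores tensored with identities.

- **(H1)** Merging adjacent directions into one does not increase the $h$-norm. In particular, $\|\mathbb A\|\le\|\mathbb A\|_h$.
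- **(H2)** $\|\mathbb A\mathbb A'\|_h\le\|\mathbb A\|_h\|\mathbb A'\|_h$. In particular, contractions applied in single directions do not increase the $h$-norm.
- **(H3)** If $\mathbb A$ and $\mathbb A'$ act on disjoint sets of directions, interleaved in any way, then $\|\mathbb A\otimes\mathbb A'\|_h\le\|\mathbb A\|_h\|\mathbb A'\|_h$.

A *test* is a linear functional of the form

$$T(A_1\otimes\cdots\otimes A_d)=V_0(A_1\otimes I)V_1(A_2\otimes I)\cdots(A_d\otimes I)V_d .$$

Here the identities act on auxiliary spaces, all $V_j$ are contractions, $V_0$ is a row and $V_d$ is a column.

**Lemma 2.1.** *We have $\|\mathbb A\|_h=\sup_T|T(\mathbb A)|$, the supremum being over tests. Given a train and $\eta>0$, a test with $|T(\mathbb A)|\ge\|\mathbb A\|_h-\eta$ can be found at polynomial cost.*

*Proof.* For every train representing $\mathbb A$,

$$T(\mathbb A)=V_0(C_1\otimes I)(I\otimes V_1)(C_2\otimes I)\cdots(C_d\otimes I)V_d ,$$

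so $|T(\mathbb A)|\le\|\mathbb A\|_h$.

Evaluate this product from the right. Let $\xi_j$ be the vector entering $C_j\otimes I$, and let $S_j$ be the partial trace of $\xi_j\xi_j^*$ over the auxiliary space. Two vectors satisfy $\xi=(I\otimes V)\zeta$ for some contraction $V$ exactly when their reduced matrices on the first factor are ordered accordingly. Hence $\sup_T|T(\mathbb A)|^2$ is the value of the program

$$\max\ \operatorname{tr}(C_1S_1C_1^*)\quad\text{subject to}\quad S_j\succeq0,\quad\operatorname{tr}S_d\le1,\quad\operatorname{tr}_{H_j}S_j\preceq\operatorname{tr}_{H'_{j+1}}(C_{j+1}S_{j+1}C_{j+1}^*). \tag{2.1}$$

Its dual minimizes $Q_d$ subject to $Q_0=1$ and $C_j^*(Q_{j-1}\otimes I)C_j\preceq Q_j\otimes I$. The dual is strictly feasible, so the two values agree. At a strictly feasible point, the cores $(Q_{j-1}^{1/2}\otimes I)C_j(Q_j^{-1/2}\otimes I)$ are contractions representing $Q_d^{-1/2}\mathbb A$. Thus $\|\mathbb A\|_h^2\le Q_d$, which proves the identity.

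For the computation, scale the cores to be contractions and add $\theta^2I$ to the right side of each matrix constraint linking $S_j$ to $S_{j+1}$. The feasible set is then bounded and contains an explicit ball whose radius is $\theta^2$ divided by a polynomial in the size of the cores. The ellipsoid method [13] therefore applies.

A feasible point gives vectors $\xi_j$ and contractions $V_j$ with

$$\|\xi_j-(I\otimes V_j)(C_{j+1}\otimes I)\xi_{j+1}\|\le\theta\sqrt{n_j}.$$

The resulting test attains the square root of the objective up to $\theta\sum_j\sqrt{n_j}$. It remains to take $\theta$ and the optimization error small enough. ∎

In particular, $\|\cdot\|_h$ is a norm. The product of tests on two consecutive intervals is a test. Thus applying a test to one half of an operator does not increase the $h$-norm.

### 2.2. Selection of interpolation functionals

For elements $a_1,\dots,a_m$ of a normed space, write $a(c)=\sum_ic_ia_i$.

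**Lemma 2.2.** *Let $\|a_i\|\le\beta$ and $0<\lambda\le\beta$. Suppose that for every $c$ we can find a functional $f$ of norm at most one with*

$$\|a(c)\|\le L\big(|f(a(c))|+\lambda\|c\|_\infty\big).$$

*Then $O(m^2\log(2m\beta/\lambda))$ such calls produce at most $m$ functionals $f_s$ for which*

$$\|a(c)\|\le4L\sqrt m\,|\Gamma^{1/2}c|\quad\text{for all }c,\qquad\text{where } F=(f_s(a_i)),\quad\Gamma=\lambda^2I+F^*F. \tag{2.2}$$

*Proof.* Call a row *admissible* if it is $\lambda e_i^T$ or $(f(a_i))_i$ for a returned $f$. For every $c$ we can find an admissible row $g$ with $\|a(c)\|\le2L|gc|$.

Start from $\Phi=\lambda I$. If the row found for a column $c_p$ of $\Phi^{-1}$ satisfies $|gc_p|>2$, replace row $p$ of $\Phi$ by $g$. This multiplies $|\det\Phi|$ by $|gc_p|$. Since $|\det\Phi|\le(\sqrt m\beta)^m$, there are at most $m\log_2(\sqrt m\beta/\lambda)$ replacements.

At the end $\|a(c_p)\|\le4L$ for all $p$, so $\|a(c)\|\le4L\|\Phi c\|_1$. Let the $f_s$ be the functionals occurring in $\Phi$. The rows of $\Phi$ are distinct, so $|\Phi c|\le|\Gamma^{1/2}c|$. ∎

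Write $f(y)=(f_s(y))_s$ and define the interpolation map $\Pi$ by

$$\Theta=\Gamma^{-1}F^*,\qquad b_s=a(\Theta e_s),\qquad\Pi y=a(\Theta f(y))=\sum_sf_s(y)\,b_s. \tag{2.3}$$

Since $\|\Gamma^{1/2}\Theta\|\le1$, $\Gamma\succeq\lambda^2I$ and $\Theta F=I-\lambda^2\Gamma^{-1}$, we have

$$\|\Theta\|\le1/\lambda,\qquad\|a(\Theta z)\|\le4L\sqrt m\,|z|,\qquad\|\Pi a_i-a_i\|\le4L\sqrt m\,\lambda. \tag{2.4}$$

### 2.3. Applying the inverse to a vector

**Lemma 2.3.** *Under the hypotheses of Theorem 1.1, let $x$ be a unit vector with tree ranks at most $n$. In $(nN)^{O(1)}$ operations we can compute a vector within $9\kappa^2\epsilon$ of $\mathbb Yx$.*

*Proof.* We first bound the effect of one truncation. Let $W_R$ be the SVD truncation of a matrix $W$ to rank $R$, and let $U$ have rank at most $\rho<R$. Put $\alpha=\|W-U\|_F$ and $\alpha'=\|W_R-U\|_F$. Since $W-W_R$ is orthogonal to $W_R$,

$$\alpha'^2\le\alpha^2+2|\langle W-W_R,U\rangle| .$$

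Let $P$ project onto the orthogonal complement of the range of $W_R$. In the inner product we may replace $U$ by $PU=P(U-W_R)$, whose nuclear norm is at most $\sqrt\rho\,\alpha'$. By Weyl's inequality, $\|W-W_R\|\le\alpha/\sqrt{R-\rho}$. With $\gamma=\sqrt{\rho/(R-\rho)}$ we obtain $\alpha'^2\le\alpha^2+2\gamma\alpha\alpha'$, and hence $\alpha'\le(1+2\gamma)\alpha$.

The vector $\mathbb Yx$ has tree ranks at most $\rho=kn$. Choose $R=\lceil\rho(1+64d^2\kappa^4)\rceil$. Starting from $y=0$, repeat

$$y\leftarrow y+\kappa^{-2}\mathbb B^*(x-\mathbb By),$$

and after each step truncate the unfoldings at all blocks, in turn, to rank $R$. A truncation can be realized by a projector on either side of its cut, so it does not increase the other tree ranks.

Let $e=\|y-\mathbb Yx\|$. The linear step replaces $e$ by at most $(1-\kappa^{-2})e+\epsilon$. The truncations multiply it by at most $(1+2\gamma)^{2d}\le\exp(1/(2\kappa^2))$. A full step therefore replaces $e$ by at most $\exp(-1/(2\kappa^2))\,e+2\epsilon$. Initially $e\le2$, so after $\lceil2\kappa^2\ln(2/\epsilon)\rceil$ steps we have $e\le\epsilon+8\kappa^2\epsilon$. ∎

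### 2.4. Reducing the ranks of a train

**Lemma 2.4.** *Let $\mathbb A$ be a train on $2^t$ directions with ranks at most $n$, where $n\ge2$. Suppose that it is within $\eta$, in the $h$-norm, of some train with ranks at most $k$. Given $\mathbb A$, $k$ and $\eta$, we can compute at polynomial cost a train $\widetilde{\mathbb A}$ with ranks at most $k$ such that*

$$\|\mathbb A-\widetilde{\mathbb A}\|_h\le n^{10t}\eta .$$

*Its cores have norms at most $n^{O(t)}\|\mathbb A\|_h(1+1/\eta)$.*

We call this operation *rounding*. The proof is in the Supplement.

## 3. Operator norm and $h$-norm of a separated representation

**Theorem 3.1.** *An operator $\mathbb A$ on $2^t$ directions with separation rank at most $\rho$ satisfies*

$$\|\mathbb A\|\le\|\mathbb A\|_h\le\rho^{\,t}\,\|\mathbb A\| .$$

The theorem follows from (H1) and $t$ applications of the next lemma, since merging directions does not increase the separation rank.

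**Lemma 3.2.** *Let $\mathbb A$ have separation rank at most $\rho$. Let $\mathbb A^\flat$ be the same operator with directions $2i-1$ and $2i$ merged for every $i$. Then $\|\mathbb A\|_h\le\rho\,\|\mathbb A^\flat\|_h$.*

*Proof.* Group all odd directions against all even directions, and give each group its own $h$-norm. The odd parts of the terms of $\mathbb A$ span a space of dimension at most $\rho$. Choose an Auerbach basis $a_i$ of this space, so that the $a_i$ and their coordinate functionals $\alpha_i$ all have norm one. Then

$$\mathbb A=\sum_ia_i\otimes a_i',\qquad a_i'=(\alpha_i\otimes\mathrm{id})\mathbb A .$$

Let $T$ and $T'$ range over tests on the odd and even directions. By Lemma 2.1,

$$\|a_i'\|_h=\sup_{T'}\big|\alpha_i\big((\mathrm{id}\otimes T')\mathbb A\big)\big|\le\sup_{T,T'}|(T\otimes T')(\mathbb A)| .$$

If $T$ and $T'$ have contractions $V_j$ and $V_j'$, then $T\otimes T'$ is a test on the merged directions, with contractions $V_j\otimes V_j'$. Hence $\|a_i'\|_h\le\|\mathbb A^\flat\|_h$. Summing over $i$ and using (H3) completes the proof. ∎

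The factor $\rho$ is paid once for all pairs together. We now use this to find a vector on which an operator is large.

**Theorem 3.3.** *Let $\mathbb E$ be a train on $2^t$ directions with ranks at most $n$, and let $\eta>0$. At polynomial cost we can compute a unit vector $x$, with tree ranks at most $2n^2$, such that*

$$\|\mathbb E\|_h\le(4\rho)^t\big(\|\mathbb Ex\|+\|\mathbb E-\widehat{\mathbb E}\|_h+\eta\big)$$

*for every $\rho\ge1$ and every $\widehat{\mathbb E}$ of separation rank at most $\rho$.*

*Proof.* We perform the following stage $t$ times.

Solve the regularized program (2.1) accurately enough to give a test within $\eta$ of the $h$-norm. Apart from positivity, $S_j$ enters the program only through $\operatorname{tr}_{H_j}S_j$ and $\operatorname{tr}_{H_j'}(C_jS_jC_j^*)$. These are at most $2n^2$ real linear functions.

If $(\operatorname{rank}S_j)^2>2n^2$, some nonzero Hermitian matrix supported on the range of $S_j$ is annihilated by all these functions. Adding a suitable real multiple of it lowers the rank and preserves positivity, as in [20]. We may therefore assume $\operatorname{rank}S_j\le2n$. Then $S_j$ is supported on $\mathbb C^{n_j}\otimes U_j$ for a subspace $U_j\subseteq H_j$ with $1\le\dim U_j\le2n^2$.

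Restrict the input of each direction to $U_j$. The same $S_j$ remain feasible, so the $h$-norm drops by at most $\eta$. Then merge the directions in pairs. All matrices stay of polynomial size, because before merging each output space can be replaced by the span of the ranges of the blocks of its core. This span has dimension at most $2n^4$.

Let $h_i$ be the $h$-norm after $i$ stages, and put $\eta'=\|\mathbb E-\widehat{\mathbb E}\|_h+\eta$. Apply the same restrictions and mergers to $\widehat{\mathbb E}$. They increase neither its separation rank nor its distance from $\mathbb E$. Lemma 3.2 gives

$$h_i\le2\eta'+\rho\,(h_{i+1}+\eta'),\qquad\text{so}\qquad h_i+\eta'\le4\rho\,(h_{i+1}+\eta').$$

After $t$ stages a single matrix remains. Its leading right singular vector defines $x$, with $\|\mathbb Ex\|=h_t$. The nested subspaces $U_j$ give the hierarchical representation of $x$ and the bound on its tree ranks. ∎

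## 4. Interpolative construction of the inverse

Throughout this section we assume the hypotheses of Theorem 1.1. We write $\alpha\lesssim\beta$ if $\alpha\le N^{cq}\beta$ for an absolute constant $c$. The tolerances are

$$\Lambda=N^{c_0q},\qquad\delta_t=\Lambda^{4(t+1)}\epsilon\quad(-1\le t\le q).$$

Only finitely many constants $c$ occur below, and none depends on $c_0$ or on the height $t$. We choose $c_0$ sufficiently large in terms of them.

If $\delta_q>1$, the output $\mathbb X=0$ satisfies (1.2). We therefore assume $\delta_q\le1$.

### 4.1. Slices and skeletons

For a block $v$, let $\mathcal Y_v$ be the span of the $v$-parts of the terms of $\mathbb Y$. It has dimension at most $k$ and is unknown to the algorithm.

We also use operators on $v$ with values in an auxiliary Hilbert space $\mathcal K$, that is, maps from $H_v$ to $H_v\otimes\mathcal K$. In the $h$-norm, $\mathcal K$ counts as part of the output of the first direction. Property (H3) remains valid when an operator on a preceding block is tensored on. Indeed, replacing its cores $C_j$ by $I_{\mathcal K}\otimes C_j$ carries $\mathcal K$ to the new first direction. Elements of $\mathcal Y_v\otimes\mathcal K$ have separation rank at most $k$.

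For a unit vector $\psi\in H_{v^c}$, define

$$\mathbb Y_\psi\,x=\mathbb Y(x\otimes\psi),\qquad\mathbb I_\psi\,x=x\otimes\psi,\qquad E(Z)=\mathbb BZ-\mathbb I_\psi .$$

Then $\mathbb Y_\psi\in\mathcal Y_v\otimes H_{v^c}$. With $H_{v^c}$ merged into the first direction of $v$, Theorem 3.1 gives $\|\mathbb B\|_h\lesssim1$. It also gives $\|E(\mathbb Y_\psi)\|_h\lesssim\epsilon$, since this residual has norm at most $\kappa\epsilon$ and separation rank at most $rk+1$. Using $\|\mathbb B^{-1}\|\le1$ and (H2), we obtain

$$\|Z-\mathbb Y_\psi\|\le\|E(Z)\|+\epsilon,\qquad\|E(Z)\|_h\lesssim\|Z-\mathbb Y_\psi\|_h+\epsilon. \tag{4.1}$$

For each block $v$ of height $t<q$, the algorithm keeps a *skeleton*: a list of trains $a_1,\dots,a_m$ on $v$ with ranks at most $k$. The list is initially empty and only grows. We will show that there are always $\hat a_i\in\mathcal Y_v$ with

$$\|a_i-\hat a_i\|_h\le\delta_t,\qquad\|\hat a_i\|\le2,\qquad m\le m_*, \tag{4.2}$$

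where $m_*$ is the largest integer $m$ satisfying $2^m\le(1+4m/\epsilon)^{2k}$. Note that $m_*=O(k\log(2k/\epsilon))$.

Under (4.2), the train $a(c)$ is within $m\delta_t\|c\|_\infty$ of $\hat a(c)\in\mathcal Y_v$. Theorem 3.3 therefore supplies the functionals required by Lemma 2.2 for the $h$-norm, with $\lambda=\delta_t$ and $L=(m+1)(4k)^t\lesssim1$. They have the form

$$f_s(y)=\varphi_s^*\,y\,x_s,$$

where $x_s$ is the vector returned for some $a(c)$, and $\varphi_s$ is $a(c)x_s$ normalized (or $x_s$, if that vector vanishes). We call the $f_s$ *probes* and recompute them whenever the skeleton grows.

Define $\Theta$, $b_s$ and $\Pi$ by (2.3). For the analysis, define $\hat b_s$ and $\widehat\Pi$ by the same formulas, with the same $\Theta$ but with $\hat a$ in place of $a$. By (2.4) and (4.2),

$$\|b_s\|_h\lesssim1,\qquad\|\hat b_s\|_h\le\|b_s\|_h+\sqrt m\lesssim1. \tag{4.3}$$

For $w\in\mathcal K^m$ write $a(w)=\sum_ia_i\otimes w_i$. We measure how well the skeleton represents $W\in\mathcal Y_v\otimes\mathcal K$ by

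$$\Delta_v(W)=\min_w\big(\|W-\hat a(w)\|+\delta_t|w|\big).$$

This quantity is subadditive, is at most $\|W\|$, and does not increase under contractions of $\mathcal K$. The second term penalizes large coefficients, which would amplify the errors in (4.2).

**Lemma 4.1.** *Assume (4.2). Let $W\in\mathcal Y_v\otimes\mathcal K$, let $\|z_s-f_s(W)\|\le\eta$ for all $s$, and put $w=\Theta z$. Then*

$$\|W-a(w)\|_h+\delta_t|w|\lesssim\Delta_v(W)+\eta. \tag{4.4}$$

*Conversely, every $w$ satisfies*

$$\Delta_v(W)\lesssim\|W-a(w)\|+\delta_t|w|. \tag{4.5}$$

*Finally,*

$$\|W-\Pi W\|_h+\|W-\widehat\Pi W\|_h\lesssim\Delta_v(W). \tag{4.6}$$

*Proof.* By (4.2), $\|a(w)-\hat a(w)\|_h\le\sqrt m\,\delta_t|w|$ for every $w$. This proves (4.5), and shows that (4.6) follows from (4.4) with $\eta=0$.

Let $w^0$ attain $\Delta=\Delta_v(W)$. The operator $W-\hat a(w^0)$ has separation rank at most $k$, so Theorem 3.1 gives $\|W-a(w^0)\|_h\lesssim\Delta$. Hence $z=Fw^0+\nu$ with $|\nu|\lesssim\Delta+\eta$. It follows that

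$$|\Gamma^{1/2}(w-w^0)|=|\Gamma^{1/2}\Theta\nu-\delta_t^2\Gamma^{-1/2}w^0|\le|\nu|+\delta_t|w^0|\lesssim\Delta+\eta .$$

The left side bounds $\delta_t|w-w^0|$. Expanding $w-w^0$ in the columns of $\Gamma^{-1/2}$ and using (2.2), we also get $\|a(w-w^0)\|_h\lesssim\Delta+\eta$. This proves (4.4). ∎

### 4.2. The algorithm

The algorithm consists of two procedures that call each other. The $h$-norms in their comparisons are computed to within $\epsilon$ by Lemma 2.1.

---

**Algorithm 1.** $\mathrm{Build}(v,\psi)$

*Input:* a block $v$ and a unit vector $\psi\in H_{v^c}$.

*Output:* a train $Z$ approximating $\mathbb Y_\psi$.

1. If $v$ is a single direction, apply Lemma 2.3 to $e_i\otimes\psi$ for each basis vector $e_i$ of $H_v$, and return the operator with these columns. Otherwise let $u$ and $u'$ be the left and right halves of $v$. Primes refer to $u'$.
2. Apply Lemma 2.3 to the vectors $x_s\otimes x'_{s'}\otimes\psi$ to obtain approximations $z_{ss'}$ of $(f_s\otimes f'_{s'})(\mathbb Y_\psi)$. Form $Z=\sum_{s,s'}b_s\otimes b'_{s'}\otimes z_{ss'}$.
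3. Apply Theorem 3.3 to $E(Z)$ with $\eta=\epsilon$. Compute the SVD $x=\sum_p\omega_p\,y_p\otimes y_p'$ of the resulting vector across $u\,|\,u'$.
4. With the vectors from Steps 2 and 3, call $\mathrm{Visit}(u,x'_{s'}\otimes\psi)$ for all $s'$, $\mathrm{Visit}(u,y_p'\otimes\psi)$ for all $p$, and $\mathrm{Visit}(u',x_s\otimes\psi)$ for all $s$.
5. If the skeleton of $u$ or $u'$ has grown, go to Step 2. Otherwise return $Z$.

---

**Algorithm 2.** $\mathrm{Visit}(v,\psi)$

*Input:* a block $v$ of height $t$ and a unit vector $\psi\in H_{v^c}$.

*Output:* an updated skeleton of $v$.

1. Use Lemma 2.3 to compute approximations $z_s$ of $f_s(\mathbb Y_\psi)$, and put $w=\Theta z$. If $\|E(a(w))\|_h+\delta_t|w|\le\Lambda^2\delta_t$, stop.
2. Compute $Z=\mathrm{Build}(v,\psi)$. Write $Z=\sum_pZ_p\otimes\chi_p$, where the $\chi_p$ form an orthonormal basis for the vectors of $H_{v^c}$ occurring in $Z$.
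3. For each $p$ in turn, check whether $\|Z_p-\Pi Z_p\|_h+\delta_t|\Theta f(Z_p)|>\Lambda\delta_t$. If so, round $Z_p$ with $\eta=\delta_t/\Lambda$, append the result to the skeleton, and recompute the probes.

---

We record the sizes involved while (4.2) holds. Above height zero, $Z$ has the form $\sum_{i,i'}a_i\otimes a'_{i'}\otimes w_{ii'}$. Thus its ranks are at most $km_*^2$, and those of $E(Z)$ are at most $rkm_*^2+1$. There are at most $\max(M^2,m_*^2)$ vectors $\chi_p$.

All vectors produced by Theorem 3.3, and their singular vectors, therefore have tree ranks $N^{O(1)}$. Each $\psi$ is a tensor product of such vectors on disjoint blocks and obeys the same bound. None of these bounds grows with the depth of the recursion.

### 4.3. Accuracy and termination

**Lemma 4.2.** *The following statements hold at every height $t$.*

1. *Build terminates, and its output satisfies $\|Z-\mathbb Y_\psi\|_h\le\delta_t/\Lambda$.*
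2. *Visit preserves (4.2). If it stops in Step 1, then $\Delta_v(\mathbb Y_\psi)\lesssim\Lambda^2\delta_t$. Otherwise it enlarges the skeleton of $v$.*

*Proof.* We use induction on $t$. At height zero, Lemma 2.3 bounds the error of Build by $9\sqrt M\kappa^2\epsilon\le\delta_0/\Lambda$.

*Statement 2 at height $t-1$ implies Statement 1 at height $t$.* Every pass through Steps 2–5, except the last, enlarges one of two skeletons of size at most $m_*$. Hence Build terminates.

In the last pass, every call of Visit stops in Step 1. With $\tau=\Lambda^2\delta_{t-1}$, we therefore have

$$\Delta_u(\mathbb Y_{x'_{s'}\otimes\psi})\lesssim\tau,\qquad\Delta_u(\mathbb Y_{y'_p\otimes\psi})\lesssim\tau,\qquad\Delta_{u'}(\mathbb Y_{x_s\otimes\psi})\lesssim\tau. \tag{4.7}$$

We first show that $Z$ is close to an operator of low separation rank. Put

$$\widehat Z=(\widehat\Pi\otimes\mathrm{id})\mathbb Y_\psi\ \in\ \mathcal Y_u\otimes\mathcal Y_{u'}\otimes H_{v^c}.$$

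Every element of this space has separation rank at most $k^2$. Let $W_{s'}=(\mathrm{id}\otimes f'_{s'})\mathbb Y_\psi$ and $W'_s=(f_s\otimes\mathrm{id})\mathbb Y_\psi$. These arise from operators in (4.7) by contracting with the unit vectors $\varphi'_{s'}$ and $\varphi_s$. Hence $\Delta_u(W_{s'})\lesssim\tau$ and $\Delta_{u'}(W_s')\lesssim\tau$. Now

$$(\Pi\otimes\Pi')\mathbb Y_\psi-\widehat Z=\sum_{s'}\big((\Pi-\widehat\Pi)W_{s'}\big)\otimes b'_{s'}+\sum_s\hat b_s\otimes\big(\Pi'W'_s-W'_s\big).$$

By (4.3), (4.6) and (H3), the right side has $h$-norm $\lesssim\tau$. By Lemma 2.3 and (4.3), $\|Z-(\Pi\otimes\Pi')\mathbb Y_\psi\|_h\lesssim\epsilon$. Thus

$$\|Z-\widehat Z\|_h\lesssim\tau. \tag{4.8}$$

Consequently $\|E(Z)-E(\widehat Z)\|_h\lesssim\tau$, and $E(\widehat Z)$ has separation rank at most $rk^2+1$. Theorem 3.3 now shows that the vector $x$ of Step 3 satisfies

$$\|E(Z)\|\lesssim\|E(Z)x\|+\tau. \tag{4.9}$$

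Next we show that $Z$ is accurate on $x$. For each $p$,

$$(\widehat Z-\mathbb Y_\psi)(y_p\otimes y_p')=\big(\widehat\Pi\,\mathbb Y_{y_p'\otimes\psi}-\mathbb Y_{y_p'\otimes\psi}\big)\,y_p ,$$

which has norm $\lesssim\tau$ by (4.6) and (4.7). There are $N^{O(1)}$ values of $p$, and $\omega_p\le1$. Together with (4.8), this gives $\|(Z-\mathbb Y_\psi)x\|\lesssim\tau$. Therefore

$$\|E(Z)x\|\le\kappa\big(\|(Z-\mathbb Y_\psi)x\|+\epsilon\big)\lesssim\tau .$$

By (4.9), (4.1) and (4.8), we obtain $\|\widehat Z-\mathbb Y_\psi\|\lesssim\tau$. This difference has separation rank at most $k^2$, so its $h$-norm is also $\lesssim\tau$ by Theorem 3.1. Using (4.8) again, $\|Z-\mathbb Y_\psi\|_h\lesssim\tau$. For large $c_0$, this error is at most $\Lambda\tau=\delta_t/\Lambda$.

*Statement 1 at height $t$ implies Statement 2 at height $t$.* Write $\delta=\delta_t$, and let $e$ be the quantity computed in Step 1 of Visit. Lemma 4.1 and (4.1) give

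$$e\lesssim\Delta_v(\mathbb Y_\psi)+\epsilon,\qquad\Delta_v(\mathbb Y_\psi)\lesssim e+\epsilon. \tag{4.10}$$

This proves the assertion about stopping in Step 1.

Suppose that Visit continues. Let $Y_p=(\mathrm{id}\otimes\chi_p^*)\mathbb Y_\psi$. Then $Y_p\in\mathcal Y_v$, $\|Y_p\|\le2$ and $\|Z_p-Y_p\|_h\le\delta/\Lambda$. By Lemma 4.1, the quantity $e_p$ computed in Step 3 satisfies

$$e_p\lesssim\Delta_v(Y_p)+\delta,\qquad\Delta_v(Y_p)\lesssim e_p+\delta, \tag{4.11}$$

where $\Delta_v$ refers to the current skeleton.

If nothing is appended, then $\Delta_v(Y_p)\lesssim\Lambda\delta$ for all $p$. The remainder $\mathbb Y_\psi-\sum_pY_p\otimes\chi_p$ is a projection of $\mathbb Y_\psi-Z$, so its norm is at most $\delta$. Subadditivity and (4.10) give $e\lesssim\Lambda\delta$. For large $c_0$ this contradicts $e>\Lambda^2\delta$. Hence the skeleton grows.

When the rounding of $Z_p$ is appended as $a_i$, put $\hat a_i=Y_p$. Lemma 2.4 gives $\|a_i-\hat a_i\|_h\lesssim\delta/\Lambda$, so this error is at most $\delta$.

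It remains to bound the size of the skeleton. Just before $a_i$ is appended, the size is at most $m_*$ and $e_p>\Lambda\delta$. For large $c_0$, (4.11) gives $\Delta_v(\hat a_i)\ge(1+\sqrt{m_*})\delta$. Hence

$$\Big\|\hat a_i-\sum_{j<i}c_j\hat a_j\Big\|\ge\delta\ge\epsilon\qquad\text{for all }c_j\in\{-1,0,1\}.$$

The same inequality held for every earlier element. Thus the $2^i$ subset sums of $\hat a_1,\dots,\hat a_i$ are pairwise at least $\epsilon$ apart. They lie in a ball of radius $2i$ in $\mathcal Y_v$, whose real dimension is at most $2k$. Comparing volumes gives $2^i\le(1+4i/\epsilon)^{2k}$, so $i\le m_*$. ∎

### 4.4. A final Schulz step

We now prove the error bounds of Theorem 1.1. Run Build on the full set of directions with $\psi=1$, and round the result with $\eta=\delta_q/\Lambda$. This gives a train $\mathbb X_1$ with ranks at most $k$ and $\|\mathbb X_1-\mathbb Y\|_h\le\delta_q$. Since $\delta_q=N^{O(q^2)}\epsilon$, the train $\mathbb X_1$ satisfies (1.2).

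Suppose that $\epsilon\le N^{-Cq^2}$. Form $\mathbb X_2=2\mathbb X_1-\mathbb X_1\mathbb B\mathbb X_1$, which has ranks at most $n=2rk^2$. With $\mathbb D=\mathbb X_1-\mathbb Y$,

$$\mathbb X_2-\mathbb Y=(\mathbb Y-\mathbb Y\mathbb B\mathbb Y)+\mathbb D(\mathbb I-\mathbb B\mathbb Y)+(\mathbb I-\mathbb Y\mathbb B)\mathbb D-\mathbb D\mathbb B\mathbb D .$$

By (H2) and Theorem 3.1, the last three terms have total $h$-norm $\lesssim\delta_q^2$. For large $C$, this total is at most $\epsilon$.

The first term equals $\mathbb F-\mathbb F\mathbb B\mathbb F$, where $\mathbb F=\mathbb B^{-1}-\mathbb Y$. Its operator norm is therefore at most $2\epsilon$, and its separation rank is at most $n$. Theorem 3.1 gives $\|\mathbb X_2-\mathbb Y\|_h\le3n^q\epsilon$.

Rounding $\mathbb X_2$ with this tolerance produces a train $\mathbb X$ with ranks at most $k$ and $\|\mathbb X-\mathbb Y\|_h\le6n^{11q}\epsilon$. This proves (1.3), which implies (1.2) for large $C$.

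### 4.5. Cost estimate

By Lemma 4.2, every call of Build on a proper block is followed by growth of that block's skeleton. Hence Build is called at most $m_*$ times per block. Over all these calls, at most $2m_*$ passes are not final. Each block therefore accounts for at most $3m_*$ passes. There are fewer than $2d$ blocks, and each pass makes $N^{O(1)}$ calls of Visit.

All ranks are $N^{O(1)}$ by Section 4.2. The large space $H_{v^c}$ enters a train only through $N^{O(1)}$ vectors in hierarchical format, and we replace it by their span using their Gram matrix.

By Lemma 2.4, the cores of skeleton elements have norms at most $N^{O(q)}/\epsilon$. The other trains are built from these, from $\mathbb B$, and from coefficients controlled by $\|\Theta\|\le1/\epsilon$. In Lemma 2.2 we may normalize $c$ before each call. Thus every logarithm in the definition of polynomial cost is $N^{O(1)}$. The total cost is $N^{O(1)}$, which completes the proof of Theorem 1.1. ∎

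| Method | Cost | Error bound in the operator norm |
|---|---|---|
| Neumann series for the normal equations, untruncated | $N^{O(1)}(2r)^{O(\kappa^2\log(2/\epsilon))}$ | $\epsilon$ |
| Iteration truncated in the Frobenius norm | $N^{O(1)}$ | $N^{O(1)}M^{d/2}\,\epsilon$ |
| Theorem 1.1 | $N^{O(1)}$ | $N^{O(\log^2d)}\,\epsilon$ |
| Theorem 1.1, for $\epsilon\le N^{-Cq^2}$ | $N^{O(1)}$ | $(2rk)^{O(\log d)}\,\epsilon$ |

*Table 1. Guarantees under the hypotheses of Theorem 1.1.*

**Remark 4.3.** The output can be checked without knowing that $\mathbb Y$ exists. We always have $\|\mathbb B^{-1}-\mathbb X\|\le\|\mathbb I-\mathbb B\mathbb X\|_h$, and Lemma 2.1 computes the right side. Under the hypotheses of (1.3), this certificate is at most $\kappa(2rk)^{O(q)}\epsilon$, by (H2) and Theorem 3.1.

## 5. Examples

### 5.1. A Kronecker sum with localized perturbations

Let $\mathbb A$ be a Hermitian Kronecker sum, such as a discretized Dirichlet Laplacian. Let $\mathbb B=\mathbb A+UU^*$, where the $p$ columns of $U$ are rank-one tensors, and assume $\mathbb I\preceq\mathbb A\preceq\mathbb B\preceq\kappa\mathbb I$.

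The difference $\mathbb B^{-1}-\mathbb A^{-1}$ has matrix rank at most $p$. Its Frobenius norm is thus at most $\sqrt p$, compared with $\|\mathbb B^{-1}\|_F\ge M^{d/2}/\kappa$ when all directions have size $M$. Yet its operator norm can be of order one.

Exponential sums approximate $\mathbb A^{-1}$ to accuracy $\epsilon/(4\kappa)$ with $k_0=O(\log(2\kappa)\log(2\kappa/\epsilon))$ terms [7]. In the identity

$$\mathbb B^{-1}=\mathbb A^{-1}-\mathbb A^{-1}\big[U(I+U^*\mathbb A^{-1}U)^{-1}U^*\big]\mathbb A^{-1},$$

the bracket has norm at most $\kappa$ and separation rank at most $p^2$. The hypothesis of Theorem 1.1 therefore holds with $k=k_0+p^2k_0^2$. The algorithm accepts any representation (1.1) of $\mathbb B$ and need not be told about this splitting.

### 5.2. Estimating the operator norm

Lemma 2.1 and Theorem 3.1 estimate the norm of a sum of $r$ Kronecker products within a factor $r^q$, up to an arbitrarily small additive error. Some loss is unavoidable.

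Given a graph with $r$ vertices, introduce one direction of size two for each edge, recording its orientation. For each vertex, take the diagonal Kronecker product indicating that all incident edges point toward it. The sum of these $r$ terms counts the sinks of an orientation, so its norm is the independence number. By [23], approximation within $r^{1-\gamma}$ is NP-hard for every fixed $\gamma>0$.

### 5.3. Limitations

Theorem 3.1 fails for general trains. Let $\mathbb P=e_1e_1^*\otimes e_1e_1^*+e_1e_2^*\otimes e_2e_1^*$. The operator $\mathbb P^{\otimes d/2}$ has norm one and train ranks at most two, but the test $e_1^*A_1A_2\cdots A_de_1$ takes the value $2^{d/2}$ on it. This is why Algorithm 1 must establish (4.8) before it can rely on its search.

The output is a train, and we do not recover the $k$ terms of $\mathbb Y$. Determining separation rank is NP-hard [16]. The cost is polynomial in $\kappa$ rather than in $\log\kappa$, so differential operators should be preconditioned, as in [6]. Finally, the exponents are large, and we have neither implemented the algorithm nor analyzed it in floating-point arithmetic.

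## Supplement: proof of Lemma 2.4

We prove the error bound $D_t\eta$, with $D_t=(33n^4)^t\le n^{10t}$, by induction on $t$. For $t=0$, return $\mathbb A$. For $t\ge1$, let $\widehat{\mathbb A}$ be the train with ranks at most $k$ in the hypothesis, and split $\mathbb A=\sum_{i\le n}a_i\otimes a_i'$ at the middle.

Apply Lemma 2.2 to each half, using the tests of Lemma 2.1 and $L=1$. By (2.4), we can choose $\lambda$ so small that $(\Pi\otimes\mathrm{id})\mathbb A$, $(\mathrm{id}\otimes\Pi')\mathbb A$ and $(\Pi\otimes\Pi')\mathbb A$ are all within $\eta$ of $\mathbb A$ in the $h$-norm.

Take the SVD of the matrix

$$G=\big((f_s\otimes f'_{s'})(\mathbb A)\big)_{s,s'}=\sum_p\omega_p\,u_p\,u_p'^{\,T}.$$

Put $\alpha_p=\sum_su_p(s)b_s$ and $\alpha_p'=\sum_su_p'(s)b_s'$. By (2.3) and (2.4),

$$(\Pi\otimes\Pi')\mathbb A=\sum_p\omega_p\,\alpha_p\otimes\alpha_p',\qquad\|\alpha_p\|_h,\ \|\alpha_p'\|_h\le4\sqrt n .$$

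Set $\eta'=2n^{3/2}\eta$ and $\tau=D_{t-1}\eta'$, and keep the indices with $\omega_p>\tau$. Replacing $\mathbb A$ by $\widehat{\mathbb A}$ changes $G$ by at most $n\eta\le\tau$ in norm and gives a matrix of rank at most $k$. Hence at most $k$ indices are kept.

We have $\omega_p\alpha_p=(\Pi\otimes g_p)\mathbb A$, where $g_p=\sum_s\overline{u_p'(s)}f_s'$ and $\|u_p'\|_1\le\sqrt n$. Therefore

$$\|\omega_p\alpha_p-(\mathrm{id}\otimes g_p)\widehat{\mathbb A}\|_h\le2\sqrt n\,\eta .$$

Stack the kept operators $\omega_p\alpha_p$ by treating $p$ as an additional output index of the last direction of the left half. The $h$-norm of a stack lies between the maximum and the sum of the norms of its members. Thus the stack is a train with ranks at most $n$ that lies within $\eta'$ of a train with ranks at most $k$.

Rounding it recursively gives a stack of operators $\tilde\alpha_p$ with $\|\tilde\alpha_p-\omega_p\alpha_p\|_h\le\tau$. Do the same on the right half, attaching $p$ to its first direction, and put

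$$\widetilde{\mathbb A}=\sum_{\omega_p>\tau}\omega_p^{-1}\,\tilde\alpha_p\otimes\tilde\alpha_p' .$$

With $p$ as the middle summation index, this is a train with ranks at most $k$.

Each kept term differs from $\omega_p\alpha_p\otimes\alpha_p'$ by at most $8\sqrt n\,\tau+\tau^2/\omega_p\le16n\tau$. Each discarded term has norm at most $16n\tau$. The total error is at most $\eta+16n^2\tau\le D_t\eta$.

The $h$-norm of a stack is at most $n^{O(1)}\|\mathbb A\|_h$, and $\omega_p^{-1}\le1/\eta$ for kept indices. This gives the bound on the final cores. There are fewer than $2^{t+1}$ recursive calls, and each direction receives at most two additional indices, so all cores have polynomial size.

Finally, $1/\lambda$ can be taken polynomial in $n$, $1/\eta$ and $\prod_j(2+\|C_j\|)$. The logarithmic parameter in the definition of polynomial cost, plus $\log n$, therefore grows by at most a constant factor per level. Its total growth is $2^{O(t)}$, which is polynomial in the number of directions. ∎
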